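# E_γ-Mixing Time by Centering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zamanlooy, Asoodeh, Diaz and Calmon bounded the zero-error E_γ-mixing time of Markov kernels with bounded likelihood ratios by iterating a non-linear strong data processing inequality (SDPI). We prove the same bound without that inequality. It suffices to subtract a suitable constant from each column of the kernel and apply the triangle inequality. Subtracting a different constant proves the non-linear SDPI itself in a few lines. Both proofs start from the definitions and hold on arbitrary measurable spaces.**

## I. Introduction

Let $\mathsf K$ be the kernel of a Markov chain with stationary distribution $Q^*$, and fix $\gamma>1$. The zero-error E_γ-mixing time $t_\gamma^{\mathsf K}(0)$ is the first time $n\ge1$ at which $P\mathsf K^n\le\gamma Q^*$ for every initial distribution $P$. Suppose that any two rows of $\mathsf K$ are within a factor $e^\alpha$ of each other. The main mixing theorem of Zamanlooy, Asoodeh, Diaz and Calmon [1, Theorem 4] then gives

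$$t_\gamma^{\mathsf K}(0)\le\left\lceil\frac{\log\zeta(\gamma)}{\log\zeta(e^\alpha)}\right\rceil,\qquad\text{where }\ \zeta(a):=\frac{a-1}{a+1}.\tag{1}$$

They deduce it from a sharp non-linear SDPI [1, Theorem 3], which settled a conjecture from [2].

The shortest earlier proof of this SDPI that we know is due to Nuradha, George and Hirche [3], [4], who also extend it to quantum channels and to approximate privacy. It combines three auxiliary results:

1. an inequality of Balle et al. [5], which reduces the problem to a contraction coefficient of the input-dependent order $1+(\gamma-1)/\mathsf E_\gamma(P\|Q)$;
2. the two-point formula for that coefficient [6];
3. a comparison of E_γ-divergences of different orders [1, Proposition 1], proved in [3] by a case analysis.

To reach (1), one then composes the resulting non-linear bound with itself $n$ times and finds where the composition vanishes.

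This note uses none of these steps. Its contents are as follows.

- Section III proves (1) directly. On a finite alphabet, the idea is to subtract $(1+\zeta(e^\alpha))\min_x\mathsf K(y|x)$ from each column $y$. The resulting matrix acts as $\mathsf K$ does on differences of distributions, and its entries are at most $\zeta(e^\alpha)\mathsf K(y|x)$ in absolute value.
- Section IV proves the non-linear SDPI at full strength, independently of Section III and with no auxiliary lemma or case analysis.
- Section V recovers the privacy amplification result [1, Theorem 5] and the approximate-privacy SDPI [4, Theorem 1].

The contribution lies in the proofs, as the statements are known. In particular, our Lemma 1 is the chaining theorem of Naor and Vexler [7, Theorem 4.3] after a change of variable. In [1], that theorem is recovered as a consequence of the non-linear SDPI. Here it is proved from scratch and replaces the SDPI. Subtracting a constant before integrating against a difference of distributions is the classical device of Doeblin and Dobrushin [8]. An analogue of Lemma 1 for the hyperbolic tangent of Hilbert's projective metric, refining Birkhoff's contraction theorem, is due to Cohen and Fausti [9, Theorem 2.6].

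**Notation.** The set of distributions on a measurable space $\mathcal X$ is $\mathcal P(\mathcal X)$. For a kernel $\mathsf K:\mathcal X\to\mathcal P(\mathcal Z)$, we write $P\mathsf K(A):=\int\mathsf K(A|x)\,P(\mathrm dx)$. Inequalities between distributions are understood to hold on every event. We put $(a)_+:=\max\{a,0\}$.

## II. Preliminaries

### A. E_γ-Divergence

Let $P$ and $Q$ have densities $p$ and $q$ with respect to a common measure $\lambda$, such as $P+Q$. For $\gamma\ge1$,

$$\mathsf E_\gamma(P\|Q):=\int(p-\gamma q)_+\,\mathrm d\lambda=\max_A\big(P(A)-\gamma Q(A)\big),\tag{2}$$

where the maximum is attained at $A=\{p>\gamma q\}$. Thus $\mathsf E_\gamma(P\|Q)=0$ exactly when $P\le\gamma Q$.

### B. Kernels and Mixing Times

For $\alpha\ge0$, let $\mathcal F_\alpha$ consist of the kernels satisfying

$$\mathsf K(A|x)\le e^\alpha\,\mathsf K(A|x')\quad\text{for all inputs }x,x'\text{ and events }A.\tag{3}$$

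The pointwise condition used in [1] gives (3) on summing or integrating over $A$.

For a kernel $\mathsf K:\mathcal X\to\mathcal P(\mathcal X)$ with stationary distribution $Q^*$, set

$$t_\gamma^{\mathsf K}(0):=\min\big\{n\ge1:\ \mathsf E_\gamma(P\mathsf K^n\|Q^*)=0\text{ for all }P\in\mathcal P(\mathcal X)\big\}.$$

## III. Mixing Time Through Centering

**Theorem 1** ([1, Theorem 4])**.** *Let $\alpha>0$, and let $\mathsf K\in\mathcal F_\alpha$ have stationary distribution $Q^*$. Then (1) holds for every $\gamma>1$.*

The proof follows the relative difference of two distributions, which shrinks by a fixed factor at each step.

**Lemma 1.** *Let $\mathsf K\in\mathcal F_\alpha$ and $z:=\zeta(e^\alpha)$. If $|P-Q|\le r(P+Q)$, then*

$$|P\mathsf K-Q\mathsf K|\le zr\,(P\mathsf K+Q\mathsf K).$$

*Proof.* Fix an event $A$, and put $f:=\mathsf K(A|\cdot)$ and $m:=\inf f$. By (3), $m\le f\le e^\alpha m$. Since $(1-z)e^\alpha=1+z$, the constant $h:=(1+z)m$ satisfies

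$$(1-z)f\le h\le(1+z)f,\qquad\text{that is,}\qquad|f-h|\le zf.$$

The hypothesis says that $|p-q|\le r(p+q)$ almost everywhere. As $p-q$ has integral zero,

$$|P\mathsf K(A)-Q\mathsf K(A)|=\left|\int(f-h)(p-q)\,\mathrm d\lambda\right|\le zr\int f\,(p+q)\,\mathrm d\lambda.$$

The last integral is $P\mathsf K(A)+Q\mathsf K(A)$. ∎

*Proof of Theorem 1.* Let $n$ be the right side of (1), so that $z^n\le\zeta(\gamma)$. Every $P$ satisfies $|P-Q^*|\le P+Q^*$. Applying Lemma 1 $n$ times, and using $Q^*\mathsf K=Q^*$, gives

$$P\mathsf K^n-Q^*\le z^n\,(P\mathsf K^n+Q^*)\le\frac{\gamma-1}{\gamma+1}\,(P\mathsf K^n+Q^*).$$

This rearranges to $P\mathsf K^n\le\gamma Q^*$. ∎

The ceiling in (1) is left implicit in [1], whose proof gives exactly the rounded bound. It cannot be dropped. On five states, let $\mathsf K$ have diagonal entries $3/7$ and off-diagonal entries $1/7$, and take $e^\alpha=3$ and $\gamma=2$. Then $Q^*$ is uniform and $3/7>2/5$, so $t_2^{\mathsf K}(0)\ge2$, while the unrounded ratio is $\log_2 3<2$.

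The qualitative theorem of [1] follows at once.

**Corollary 1** ([1, Theorem 1])**.** *An irreducible and aperiodic kernel on a finite alphabet has $t_\gamma^{\mathsf K}(0)<\infty$ for every $\gamma>1$.*

*Proof.* Such a kernel has a power $\mathsf K^s$ with all entries positive [10, Proposition 1.7]. This power lies in $\mathcal F_\alpha$ for some $\alpha>0$, so Theorem 1 gives $t_\gamma^{\mathsf K}(0)\le s\,t_\gamma^{\mathsf K^s}(0)<\infty$. ∎

## IV. Non-linear SDPI Through Centering

The non-linear SDPI is no longer needed for (1), but it is of independent interest. To prove it, we subtract $m$ from $f$ in place of $(1+z)m$.

**Theorem 2** ([1, Theorem 3])**.** *Let $\mathsf K\in\mathcal F_\alpha$ with $\alpha\ge0$, and let $\gamma\ge1$. For all distributions $P$ and $Q$,*

$$\mathsf E_\gamma(P\mathsf K\|Q\mathsf K)\le\frac{\big((e^\alpha-1)\,\mathsf E_\gamma(P\|Q)-(\gamma-1)\big)_+}{e^\alpha+1}.$$

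*Proof.* Write $c:=e^\alpha$ and $t:=\mathsf E_\gamma(P\|Q)$. Fix an event $A$, and let $m$ and $m+w$ be the infimum and supremum of $f:=\mathsf K(A|\cdot)$. Since $0\le f-m\le w$,

$$P\mathsf K(A)-\gamma Q\mathsf K(A)=\int(f-m)(p-\gamma q)\,\mathrm d\lambda-(\gamma-1)m\le wt-(\gamma-1)m.\tag{4}$$

Condition (3), for $A$ and for its complement, gives

$$w\le(c-1)m\qquad\text{and}\qquad w\le(c-1)(1-m-w).\tag{5}$$

Adding these yields $w\le\frac{c-1}{c+1}$. Hence $w\le(c-1)\theta$ for $\theta:=\min\{m,\frac1{c+1}\}$, and

$$wt-(\gamma-1)m\le\theta\,\big((c-1)t-(\gamma-1)\big)\le\frac{\big((c-1)t-(\gamma-1)\big)_+}{c+1}.$$

Maximizing over $A$ as in (2) finishes the proof. ∎

The intermediate estimate $w\le\zeta(e^\alpha)$ is the total variation bound of Kairouz, Oh and Viswanath [11]. Testing both an event and its complement is also the basis of [3, Proposition 1].

Theorem 2 is sharp, as shown in [2, Theorem 2]. Take the binary symmetric channel with crossover probability $1/(c+1)$, and let $P(1)=t\in[0,1]$ and $Q(1)=0$. Then $\mathsf E_\gamma(P\|Q)=t$, and either $A=\{1\}$ or $A=\emptyset$ attains the bound.

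## V. By-product: Privacy Amplification

A kernel is $(\varepsilon,\delta)$-locally differentially private (LDP), for $\varepsilon\ge0$ and $\delta\in[0,1]$, if $\mathsf K(A|x)\le e^\varepsilon\mathsf K(A|x')+\delta$ for all $x$, $x'$ and $A$. When $\delta=0$ it is called $\varepsilon$-LDP, which is the same as belonging to $\mathcal F_\varepsilon$.

**Corollary 2** ([1, Theorem 5])**.** *Let $\mathsf K_i$ be $\varepsilon_i$-LDP for $i=1,\dots,n$, and put $r:=\prod_{i=1}^n\zeta(e^{\varepsilon_i})$. The kernel obtained by applying $\mathsf K_1,\dots,\mathsf K_n$ in succession is $\log\frac{1+r}{1-r}$-LDP.*

*Proof.* Start from any two point masses and apply Lemma 1 once for each kernel. The output distributions $U$ and $V$ satisfy $U-V\le r(U+V)$, that is, $U\le\frac{1+r}{1-r}V$. ∎

The proof of Theorem 2 also accommodates $\delta>0$.

**Proposition 1** ([4, Theorem 1])**.** *Let $\mathsf K$ be $(\varepsilon,\delta)$-LDP, let $\gamma\ge1$, and put $c:=e^\varepsilon$ and $t:=\mathsf E_\gamma(P\|Q)$. Then*

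$$\mathsf E_\gamma(P\mathsf K\|Q\mathsf K)\le\delta t+\frac{1-\delta}{c+1}\big((c-1)t-(\gamma-1)\big)_+.$$

*Proof.* Inequality (4) is unchanged, and each right side in (5) increases by $\delta$. Adding them now gives

$$w\le\frac{c-1+2\delta}{c+1}=\delta+(c-1)\frac{1-\delta}{c+1}.$$

Thus $w\le\delta+(c-1)\theta$ for $\theta:=\min\{m,\frac{1-\delta}{c+1}\}$. The right side of (4) is then at most $\delta t+\theta\big((c-1)t-(\gamma-1)\big)$. Use $0\le\theta\le\frac{1-\delta}{c+1}$ and maximize over $A$. ∎

## References

[1] B. Zamanlooy, S. Asoodeh, M. Diaz, and F. P. Calmon, "E_γ-mixing time," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2024, pp. 3474–3479.

[2] B. Zamanlooy and S. Asoodeh, "Strong data processing inequalities for locally differentially private mechanisms," in *Proc. IEEE ISIT*, 2023, pp. 1794–1799.

[3] T. Nuradha, I. George, and C. Hirche, "Non-linear strong data-processing for quantum hockey-stick divergences," arXiv:2512.16778, 2025.

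[4] T. Nuradha, I. George, and C. Hirche, "Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms," arXiv:2601.16845, 2026.

[5] B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek, "Privacy amplification by mixing and diffusion mechanisms," in *Proc. NeurIPS*, 2019.

[6] S. Asoodeh, M. Diaz, and F. P. Calmon, "Privacy amplification of iterative algorithms via contraction coefficients," in *Proc. IEEE ISIT*, 2020, pp. 896–901.

[7] M. Naor and N. Vexler, "Can two walk together: Privacy enhancing methods and preventing tracking of users," in *Proc. 1st Symp. Foundations of Responsible Computing (FORC)*, 2020, arXiv:2004.03002.

[8] R. L. Dobrushin, "Central limit theorem for nonstationary Markov chains. I," *Theory Probab. Appl.*, vol. 1, no. 1, pp. 65–80, 1956.

[9] S. N. Cohen and E. Fausti, "Hyperbolic contractivity and the Hilbert metric on probability measures," arXiv:2309.02413, 2023.

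[10] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[11] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, no. 17, pp. 1–51, 2016.
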